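\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}
\allowdisplaybreaks

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Fr}{\mathrm{F}}
\DeclareMathOperator{\CVaR}{CVaR}
\DeclareMathOperator{\EVaR}{EVaR}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\tr}{tr}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\theoremstyle{remark}
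\newtheorem{remark}{Remark}

\title{Linear quadratic control with expectile\\ and other coherent risk objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether policy gradient methods find good policies when the objective is a coherent risk measure of the cumulative cost. The setting is finite horizon linear quadratic control with Gaussian noise, where every stationary point of the mean is known to be optimal. First, we show that this property fails at every expectile level $\nu>1/2$, and for Conditional Value-at-Risk (CVaR). With a three-dimensional state and three steps, a local minimum can be worse than the optimum by an arbitrarily large factor. Next, we identify all the exceptions: a law-invariant coherent risk measure has no spurious local minima if and only if it agrees, on Gaussian quadratic costs, with the mean or with an Entropic Value-at-Risk (EVaR). We then show that these exceptions can be used to optimize the other risk measures. For every law-invariant coherent risk measure, gradient descent on a suitable EVaR converges to a linear Markov policy that is within a factor $9/2$ of the best nonlinear, randomized, history-dependent policy. Finally, for expectiles and CVaR, the ratio of the risk premium of such a policy to the optimal premium tends to one as risk aversion grows. Both approximation guarantees are uniform over dimensions, horizons and system matrices.
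\end{abstract}

\section{Introduction}
Policy gradient methods are a standard way to optimize a risk measure of the cumulative cost in reinforcement learning (RL). Patel, Gupte, Pachal, Prashanth and Bhat \cite{patel} recently developed such a method for expectiles, which are distinguished among law-invariant coherent risk measures by being elicitable \cite{ziegel}. They search over Markov policies, prove convergence to an approximate stationary point, and report good results on continuous control tasks.

Two questions separate a guarantee of this type from optimality. A stationary point might be much worse than the best policy in the class. The class might also be inadequate, because an optimal policy for a risk measure of the cumulative cost generally depends on the history \cite{bauerle}. The basic model for studying these questions in continuous control is the linear quadratic (LQ) problem. For the mean, both have favorable answers: a linear Markov policy is optimal, and gradient descent finds it \cite{fazel,hambly}. We address both questions for all law-invariant coherent risk measures. Our contributions are as follows.

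\textbf{Local minima for expectiles:} At every level $\nu\in(1/2,1)$, the expectile objective has arbitrarily bad local minima in nondegenerate LQ systems of a fixed small size. The same is true of CVaR (Theorem~\ref{thm:trap}).

\textbf{Characterization:} The mean and EVaR are the only law-invariant coherent objectives for which LQ control has no spurious local minima (Theorem~\ref{thm:dichotomy}). No differentiability of the risk measure is assumed.

\textbf{Global guarantee:} Gradient descent on an EVaR approximates the optimum of any given law-invariant coherent risk measure, over all policies, within a factor $9/2$. One linear Markov policy is within a factor $5$ for all these risk measures at once (Theorem~\ref{thm:constant}).

\textbf{Asymptotic optimality:} For expectiles with $\nu\to1$, and for CVaR with a vanishing tail probability, the factor tends to one. This holds uniformly over all systems, even after the optimal mean cost is subtracted (Theorem~\ref{thm:premium}).

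\textbf{Related work.}
Linear Markov policies are optimal for an exponential function of a quadratic cost \cite{jacobson,whittle}, and for the related problem with a relative entropy constraint on the noise \cite{petersen}. Global convergence of policy optimization for the exponential criterion is proved in \cite{zhang}. EVaR was introduced in \cite{ahmadi} and studied in finite Markov decision processes in \cite{hau}. Our Proposition~\ref{prop:evar} is a close relative of these results. What is new is its converse, and its use for other risk measures.

For CVaR, dynamic programming on an augmented state gives an optimal policy \cite{bauerle}, but this approach scales poorly with the dimension. Chapman and Lessard \cite{chapman} give a tractable upper bound for the CVaR-LQ problem. We know of no earlier approximation ratio for this problem, or its expectile counterpart, that is uniform in the system and the risk level. In distributionally robust LQ control, linear policies can be shown to be optimal by exhibiting a Gaussian worst-case law \cite{taskesen}. That argument does not apply directly here. The dual sets of expectiles and CVaR consist of bounded densities, so they contain no Gaussian law with an inflated variance.

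Wang et al.\ \cite{wang} obtain global policy gradient guarantees for optimized certainty equivalents, using an augmented state and discrete rewards. Nested risk measures, which define a different objective, are treated in \cite{huang,luo}. Our approximation results use Arveson's distance formula \cite{arveson}. They are related to the theorem of Kaftal, Larson and Weiss \cite{klw} that one triangular operator can be a nearly best approximant in the operator and Hilbert--Schmidt norms simultaneously.

Section~\ref{sec:formulation} describes the model. Section~\ref{sec:landscape} studies local minima, and Section~\ref{sec:optimization} gives the global guarantees. The proofs are in the appendices.

\section{Problem formulation}\label{sec:formulation}
A \emph{system} with horizon $T$ has states $x_t\in\RR^n$ and actions $u_t$, related by
\[
x_0=W_0^{1/2}g_0,\qquad x_{t+1}=A_tx_t+B_tu_t+W_{t+1}^{1/2}g_{t+1},\qquad t=0,\dots,T-1.
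\]
The noise $g=(g_0,\dots,g_T)$ is a standard Gaussian vector, whose law we denote by $\PP$. The cumulative cost is
\[
F=\sum_{t=0}^{T}x_t^\top Q_tx_t+\sum_{t=0}^{T-1}u_t^\top R_tu_t .
\]
All the matrices $Q_t$, $R_t$ and $W_t$ are positive definite. A positive discount factor can be absorbed into $Q_t$ and $R_t$.

A \emph{policy} $\pi$ chooses $u_t$ as any measurable function of $x_0,\dots,x_t$ and an independent random seed. Equivalently, $u_t$ is a function of $g_0,\dots,g_t$ and the seed. A \emph{gain} $K=(K_0,\dots,K_{T-1})$ is the linear Markov policy $u_t=K_tx_t$. We write $F^\pi$ and $F^K$ for the resulting costs. Throughout, $Z,Z_1,Z_2,\dots$ are independent standard normal variables. The operator, Frobenius and Schatten-$4$ norms are $\|\cdot\|$, $\|\cdot\|_\Fr$ and $\|\cdot\|_4$.

\textbf{Risk-neutral objective.} The optimal mean cost is $J^*=\inf_\pi\E[F^\pi]$.

\textbf{Risk-sensitive objective.} For a tail probability $\alpha\in(0,1]$, let
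\[
\CVaR_\alpha(X)=\inf_k\Big\{k+\tfrac1\alpha\E(X-k)_+\Big\}=\sup\big\{\E[DX]:0\le D\le1/\alpha,\ \E D=1\big\}.
\]
\begin{definition}
A \emph{law-invariant coherent risk measure} is a functional
\[
\rho(X)=\sup_{\mu\in\mathcal M}\int\CVaR_\alpha(X)\,\mu(d\alpha),
\]
where $\mathcal M$ is a nonempty set of probability measures on $(0,1]$. We fix such a representation and put
\[
L_\rho=\sup_{\mu\in\mathcal M}\int\log(1/\alpha)\,\mu(d\alpha),\qquad J_\rho(K)=\rho(F^K),\qquad \rho^*=\inf_\pi\rho(F^\pi).
\]
\end{definition}
This is Kusuoka's representation \cite{kusuoka} of the usual axiomatic definition. Note that $\rho^*$ is an infimum over all policies. The following assumption is in force throughout. Without it, every policy has infinite risk.
\begin{assumption}
$\rho(Z^2)<\infty$.
\end{assumption}

\begin{example}\label{ex:expectile}
Let $\nu\in(1/2,1)$ and $\beta=\nu/(1-\nu)$. The expectile $\xi_\nu(X)$ is the root $\xi$ of $\beta\E(X-\xi)_+=\E(\xi-X)_+$. This equation gives
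\begin{equation}\label{eq:expdual}
\xi_\nu(X)=\max\big\{\E[DX]:\E D=1,\ c\le D\le\beta c\text{ for some }c>0\big\}.
\end{equation}
Hence $\xi_\nu$ is the supremum, over $c\in[1/\beta,1)$, of $c\,\E+(1-c)\CVaR_{\alpha(c)}$ with $\alpha(c)=\frac{1-c}{c(\beta-1)}$; see also \cite{delbaen}. In particular, $\xi_\nu\le\CVaR_{1/\beta}$.
\end{example}

\begin{example}
The EVaR with radius $L>0$ is the coherent risk measure \cite{ahmadi}
\[
\EVaR_L(X)=\inf_{\theta>0}\frac{\log\E e^{\theta X}+L}{\theta}.
\]
We define $\EVaR_0$ to be the mean.
\end{example}

\section{Local minima of the risk-sensitive objective}\label{sec:landscape}
We use a notion of local minimum that excludes saddle points and is stable under perturbation.
\begin{definition}
A \emph{trap} is a nonempty bounded open set $U$ of gains with $\min_{\overline U}J_\rho<\min_{\partial U}J_\rho$. Its \emph{ratio} is $\min_{\overline U}J_\rho/\inf_KJ_\rho(K)$.
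\end{definition}
A trap contains a local minimizer. A continuous descent path that starts in $U$, below the level $\min_{\partial U}J_\rho$, never leaves $U$. By continuity, a trap survives small changes to the system, and the addition of a small Gaussian exploration noise to the actions.

\subsection{Traps for expectiles}
\begin{theorem}\label{thm:trap}
Let $\rho=\xi_\nu$ with $\nu\in(1/2,1)$, or $\rho=\CVaR_\alpha$ with $\alpha\in(0,1)$. For every $r>1$, there is a system with $T=3$, $n=3$ and scalar actions that has a trap of ratio greater than $r$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:trap}.\end{proof}

\begin{remark}
The mechanism is as follows. The gradient of the risk is an expectation under a reweighted law. Under that law, noise that has left the state still helps to predict future noise. In our system, one state coordinate carries such noise, but it is readable only if the first action cancels a large disturbance, at a high price. While the last action relies on this coordinate, the first cannot stop paying. While the first pays, the last gains a little from relying on it.
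\end{remark}

\subsection{Policy gradient for EVaR}
\begin{proposition}\label{prop:evar}
Fix a system and $L\ge0$. The function $K\mapsto\EVaR_L(F^K)$ is smooth, has compact sublevel sets, and has exactly one stationary point $K_{[L]}$. This gain minimizes $\EVaR_L(F^\pi)$ over all policies $\pi$.
\end{proposition}
\begin{proof}See Appendix~\ref{app:evar}.\end{proof}

Consequently, from any initial gain and for all sufficiently small step sizes $\eta>0$, the iteration
\begin{equation}\label{eq:update}
K\leftarrow K-\eta\,\nabla_K\EVaR_L(F^K)
\end{equation}
converges to $K_{[L]}$. This is the usual consequence of the descent lemma on a compact sublevel set.

\subsection{Characterization of the risk measures without traps}
\begin{theorem}\label{thm:dichotomy}
For a law-invariant coherent risk measure $\rho$, exactly one of the following holds.
\begin{enumerate}
\item[(i)] There is $L\ge0$ such that $\rho(\sum_i\lambda_iZ_i^2)=\EVaR_L(\sum_i\lambda_iZ_i^2)$ for every finite nonnegative sequence $\lambda$. In every system, $J_\rho$ then has exactly one stationary point, which is its global minimizer.
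\item[(ii)] Some system with $T=3$ and scalar actions has a trap of ratio greater than one.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:dichotomy}.\end{proof}

\begin{remark}
The cost of any gain has the law of some $\sum_i\lambda_iZ_i^2$. Thus (i) determines $\rho$ on every distribution that enters $J_\rho$.
\end{remark}

\section{Policy optimization for expectiles and other coherent risks}\label{sec:optimization}
By Theorem~\ref{thm:trap}, local optimality for the expectile implies no approximation guarantee. In contrast, the limit of \eqref{eq:update} has such a guarantee, even against policies that are neither linear nor Markov.

\subsection{A constant factor for every coherent risk measure}
Let $\gamma>0$ be the optimal $H_\infty$ level of the system. It is the least number for which some policy that is linear in the history satisfies $F\le\gamma^2|g|^2$ for all $g$.

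\begin{theorem}\label{thm:constant}
For every system and every law-invariant coherent risk measure $\rho$,
\[
J_\rho\big(K_{[L_\rho]}\big)\le\tfrac92\,\rho^*
\qquad\text{and}\qquad
J_\rho\big(K_{[L^\circ]}\big)\le5\,\rho^*,\quad\text{where }L^\circ=\frac{J^*}{2\gamma^2}.
\]
The second gain does not depend on $\rho$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:constant}.\end{proof}

\subsection{Asymptotic optimality of the risk premium}
Over a long horizon, the mean can account for almost all of the risk. A more demanding benchmark is then the optimal \emph{risk premium} $\rho^*-J^*$.

\begin{theorem}\label{thm:premium}
For every $\epsilon>0$ there is $L_0$, depending only on $\epsilon$, with the following property. Let $\rho=\xi_\nu$ and $L=\log\frac{\nu}{1-\nu}$, or let $\rho=\CVaR_\alpha$ and $L=\log\frac1\alpha$. If $L\ge L_0$, then in every system
\[
J_\rho\big(K_{[L]}\big)-J^*\le(1+\epsilon)\,(\rho^*-J^*).
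\]
In particular, $J_\rho(K_{[L]})\le(1+\epsilon)\rho^*$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:premium}.\end{proof}

\begin{remark}
The system may depend on the risk level. The theorem therefore covers costs that are nearly Gaussian, costs that are dominated by one noise direction, and all intermediate cases.
\end{remark}

\begin{remark}
The bounds in Theorems~\ref{thm:constant} and~\ref{thm:premium} are preserved by any later updates that do not increase $J_\rho$. Thus \eqref{eq:update} can serve to initialize a descent method for the expectile itself.
\end{remark}

\section{Conclusions}
In LQ control, the absence of spurious local minima characterizes the mean and EVaR among law-invariant coherent objectives. For expectiles and CVaR, local minima can be arbitrarily bad. Linear Markov policies are nevertheless within a universal factor of optimal, and descent on an EVaR finds such a policy.

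Our results concern exact gradients, and we give no sample complexity bounds. The systems in Theorem~\ref{thm:trap} are time-varying and ill-conditioned, so the theorem does not say how often traps occur in practice. We do not claim that the constants $9/2$ and $5$ are sharp, and our proof gives a very large value of $L_0$.

\begin{thebibliography}{99}\small
\bibitem{ahmadi} A. Ahmadi-Javid. Entropic value-at-risk: A new coherent risk measure. \emph{J. Optim. Theory Appl.}, 155, 2012.
\bibitem{arveson} W. Arveson. Interpolation problems in nest algebras. \emph{J. Funct. Anal.}, 20, 1975.
\bibitem{bauerle} N. B\"auerle and J. Ott. Markov decision processes with average-value-at-risk criteria. \emph{Math. Methods Oper. Res.}, 74, 2011.
\bibitem{chapman} M. P. Chapman and L. Lessard. Toward a scalable upper bound for a CVaR-LQ problem. \emph{IEEE Control Syst. Lett.}, 6, 2022.
\bibitem{delbaen} F. Delbaen. A remark on the structure of expectiles. arXiv:1307.5881, 2013.
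\bibitem{fazel} M. Fazel, R. Ge, S. Kakade, and M. Mesbahi. Global convergence of policy gradient methods for the linear quadratic regulator. In \emph{ICML}, 2018.
\bibitem{gehring} F. W. Gehring. The $L^p$-integrability of the partial derivatives of a quasiconformal mapping. \emph{Acta Math.}, 130, 1973.
\bibitem{hambly} B. Hambly, R. Xu, and H. Yang. Policy gradient methods for the noisy linear quadratic regulator over a finite horizon. \emph{SIAM J. Control Optim.}, 59, 2021.
\bibitem{hau} J. L. Hau, M. Petrik, and M. Ghavamzadeh. Entropic risk optimization in discounted MDPs. In \emph{AISTATS}, 2023.
\bibitem{huang} A. Huang, L. Leqi, Z. C. Lipton, and K. Azizzadenesheli. On the convergence and optimality of policy gradient for Markov coherent risk. arXiv:2103.02827, 2021.
\bibitem{jacobson} D. H. Jacobson. Optimal stochastic linear systems with exponential performance criteria and their relation to deterministic differential games. \emph{IEEE Trans. Automat. Control}, 18, 1973.
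\bibitem{klw} V. Kaftal, D. Larson, and G. Weiss. Quasitriangular subalgebras of semifinite von Neumann algebras are closed. \emph{J. Funct. Anal.}, 107, 1992.
\bibitem{kusuoka} S. Kusuoka. On law invariant coherent risk measures. \emph{Adv. Math. Econ.}, 3, 2001.
\bibitem{kwapien} S. Kwapie\'n and A. Pe{\l}czy\'nski. The main triangle projection in matrix spaces and its applications. \emph{Studia Math.}, 34, 1970.
\bibitem{lewis} A. S. Lewis. Derivatives of spectral functions. \emph{Math. Oper. Res.}, 21, 1996.
\bibitem{luo} Y. Luo and E. Delage. Actor-critic algorithm for dynamic expectile and CVaR. arXiv:2605.07857, 2026.
\bibitem{patel} S. R. Patel, S. Gupte, S. Pachal, Prashanth L. A., and S. P. Bhat. Reinforcement learning with an expectile-based objective. arXiv:2602.09300, 2026.
\bibitem{petersen} I. R. Petersen, M. R. James, and P. Dupuis. Minimax optimal control of stochastic uncertain systems with relative entropy constraints. \emph{IEEE Trans. Automat. Control}, 45, 2000.
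\bibitem{talagrand} M. Talagrand. Transportation cost for Gaussian and other product measures. \emph{Geom. Funct. Anal.}, 6, 1996.
\bibitem{taskesen} B. Ta\c{s}kesen, D. A. Iancu, \c{C}. Ko\c{c}yi\u{g}it, and D. Kuhn. Distributionally robust linear quadratic control. In \emph{NeurIPS}, 2023.
\bibitem{wang} K. Wang, D. Liang, N. Kallus, and W. Sun. A reductions approach to risk-sensitive reinforcement learning with optimized certainty equivalents. arXiv:2403.06323.
\bibitem{whittle} P. Whittle. Risk-sensitive linear/quadratic/Gaussian control. \emph{Adv. Appl. Probab.}, 13, 1981.
\bibitem{zhang} K. Zhang, X. Zhang, B. Hu, and T. Ba\c{s}ar. Derivative-free policy optimization for linear risk-sensitive and robust control design: Implicit regularization and sample complexity. In \emph{NeurIPS}, 2021.
\bibitem{ziegel} J. F. Ziegel. Coherence and elicitability. \emph{Math. Finance}, 26, 2016.
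\end{thebibliography}

\appendix

\section{Properties of the risk measures}\label{app:properties}
The functional $\rho$ inherits the following properties from CVaR. It is sublinear and monotone under stochastic dominance. It satisfies $\rho(X+c)=\rho(X)+c$, and $\rho(X)\ge\rho(\E[X\mid\cG])\ge\E X$ for every $\sigma$-field $\cG$.

For a symmetric matrix $H$ and a standard Gaussian vector $g$ of matching size, put $\Phi(H)=\rho(g^\top Hg)$. For a vector $\lambda$, put $\Phi(\lambda)=\rho(\sum_i\lambda_iZ_i^2)$. In each dimension, $\Phi$ is finite and sublinear, hence Lipschitz. It depends only on the nonzero eigenvalues. If $\lambda_i\ge0$ and $t\ge0$, then
\begin{equation}\label{eq:slopes}
t\le\Phi(\lambda+te_i)-\Phi(\lambda)\le t\rho(Z^2).
\end{equation}
The upper bound is subadditivity. The lower bound follows by averaging over $Z_i$ when $\lambda_i=0$, and then by convexity when $\lambda_i>0$.

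We use the following theorem of Lewis \cite{lewis}. If the symmetric function $\lambda\mapsto\Phi(\lambda)$ is differentiable at $\lambda$ with gradient $f$, and $O$ is orthogonal, then $H\mapsto\Phi(H)$ is differentiable at $O\operatorname{diag}(\lambda)O^\top$ with gradient $O\operatorname{diag}(f)O^\top$.

We also use the Gibbs variational inequality: for $X\ge0$ and $\theta>0$,
\begin{equation}\label{eq:gibbs}
\theta\,\E_\QQ X\le\log\E e^{\theta X}+\KL(\QQ\|\PP).
\end{equation}
Whenever we change the law of $g$, the seed keeps its law and stays independent.

\begin{lemma}\label{lem:radius}
We have $2L_\rho\le\frac54\rho(Z^2)$, and $\rho(X)\le\EVaR_{L_\rho}(X)$ for all $X\ge0$.
\end{lemma}
\begin{proof}
Write $\alpha=\Pr(|Z|>t)$ with $t\ge0$, and let $m=\E[Z\mid Z>t]=\sqrt{2/\pi}\,e^{-t^2/2}/\alpha$. Then
\[
c:=\CVaR_\alpha(Z^2)=\E[Z^2\mid Z>t]=1+tm.
\]
Since $m\ge t$ and $m^2\le c$, the inequality $\log y\le y/e$ gives
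\[
2\log\frac1\alpha=t^2+\log\frac{\pi m^2}{2}\le c+\log\frac{\pi c}{2e}\le\Big(1+\frac{\pi}{2e^2}\Big)c\le\frac54c .
\]
Also, \eqref{eq:gibbs} gives $\theta\CVaR_\alpha(X)\le\log\E e^{\theta X}+\log(1/\alpha)$. Both claims follow on integrating against $\mu\in\mathcal M$. If $L_\rho=0$, then $\rho$ is the mean and the second claim is immediate.
\end{proof}

\begin{lemma}\label{lem:tilt}
Let $H\succeq0$ be nonzero and $L\ge0$. There is a unique $\theta\in[0,1/(2\|H\|))$ such that the law
\[
\PP_\theta=\mathcal N(0,\Sigma),\qquad\Sigma=(I-2\theta H)^{-1},
\]
satisfies $\KL(\PP_\theta\|\PP)=L$. This $\theta$ is continuous in $(H,L)$. Moreover, $\EVaR_L(g^\top Hg)=\tr(\Sigma H)$. This value is strictly increasing in $L$, and is a smooth function of $H\succ0$ with gradient $\Sigma$. For $L>0$, the infimum defining it is attained at $\theta$.
\end{lemma}
\begin{proof}
Let $\Lambda(\theta)=\log\E e^{\theta g^\top Hg}=-\frac12\log\det(I-2\theta H)$. Then $\Lambda'(\theta)=\tr(\Sigma H)$ and $\KL(\PP_\theta\|\PP)=\theta\Lambda'(\theta)-\Lambda(\theta)$. The latter increases from $0$ to $\infty$, with a positive derivative for $\theta>0$. It equals $L>0$ exactly at the minimizer of $(\Lambda(\theta)+L)/\theta$, and the minimum is $\Lambda'(\theta)$. The implicit function and envelope theorems give the remaining claims. For $L=0$ we have $\theta=0$ and $\Sigma=I$.
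\end{proof}

\section{Proof of Theorem \ref{thm:trap}}\label{app:trap}
The following criterion applies to every $\rho$ and will also be used for Theorem~\ref{thm:dichotomy}.

\begin{lemma}\label{lem:criterion}
Let $d\ge4$, and suppose that $\Phi$ is differentiable at $\lambda\in(0,\infty)^d$ with gradient $f$. Suppose that $\lambda_1,\lambda_2,\lambda_3$ are distinct, and that the points $(\lambda_i,1/f_i)$, $i=1,2,3$, are not collinear. Let $\lambda^-$ be $\lambda$ with $\lambda_4$ replaced by zero. For every $r<\Phi(\lambda)/\Phi(\lambda^-)$, some system with $T=3$, $n=d-1$ and scalar actions has a trap of ratio greater than $r$.
\end{lemma}
\begin{proof}
\textbf{Step 1: A cost for which memory helps.}
Let $H$ be a symmetric $3\times3$ matrix with eigenvalues $\lambda_1,\lambda_2,\lambda_3$, such that $H_{13}=0$ and $H_{12}H_{23}\ne0$. To obtain one, write $D=\operatorname{diag}(\lambda_1,\lambda_2,\lambda_3)$ in the Gram--Schmidt basis of $\mathbf 1,D\mathbf 1,D^2\mathbf 1$.

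Let $S$ have the same eigenvectors as $H$, with eigenvalues $f_1,f_2,f_3$. It is positive definite by \eqref{eq:slopes}. By non-collinearity, $S^{-1}$ is a quadratic polynomial in $H$ with a nonzero leading coefficient. Since $(H^2)_{13}=H_{12}H_{23}$, we get $(S^{-1})_{13}\ne0$. The cofactor formula then gives
\[
\chi:=S_{13}-S_{12}S_{23}/S_{22}\ne0 .
\]
Define
\[
X=\sum_{i,j\le3}H_{ij}Z_iZ_j+\sum_{i=4}^d\lambda_iZ_i^2,\qquad
\ell=Z_3-\frac{S_{23}}{S_{22}}Z_2,\qquad m_0=\rho(X)=\Phi(\lambda).
\]
At the matrix of $X$, the gradient of $\Phi$ is $S\oplus\operatorname{diag}(f_4,\dots,f_d)$. The derivatives of $\rho$ at $X$ in the directions $Z_1\ell$, $Z_2\ell$ and $Z_4\ell$ are therefore $\chi$, $0$ and $0$. By convexity,
\begin{equation}\label{eq:subgrad}
\rho\big(X+(c_1Z_1+c_2Z_2+c_4Z_4)\ell\big)\ge m_0+\chi c_1\qquad\text{for all }c_1,c_2,c_4.
\end{equation}

Since $H\succ0$ and $H_{13}=0$, we have $H_{22}>H_{12}^2/H_{11}+H_{23}^2/H_{33}$. We can thus split $H_{22}$ so that $\sum_{i,j\le3}H_{ij}Z_iZ_j=q_1(Z_1,Z_2)+q_2(Z_2,Z_3)$, with both forms positive definite. Fix $\eta>0$ so small that
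\[
q_3(u,Z_3,Z_2)=q_2(Z_2,Z_3)+2\eta u\ell+\tfrac12u^2
\]
is positive definite and
\begin{equation}\label{eq:eta}
m_0-\eta^2\rho(\ell^2)>r\,\Phi(\lambda^-).
\end{equation}

\textbf{Step 2: The system.}
Let $\tau,\sigma\in(0,1)$. Each occurrence of $*$ below denotes a new independent standard normal variable. The first three state coordinates are
\begin{align*}
x_0&=(Z_4,\ *,\ *),\\
x_1&=\big((x_0^{(1)}+u_0)/\sigma+\tau*,\ Z_1,\ Z_2\big),\\
x_2&=\big(x_1^{(1)}+x_1^{(2)}+\sigma*,\ *,\ x_1^{(3)}+\sigma*\big),\\
x_3&=\big(u_2+\sigma*,\ Z_3,\ x_2^{(3)}+\sigma*\big).
\end{align*}
Each state has $d-4$ further coordinates, which are new standard normal variables. Those of $x_3$ are $Z_5,\dots,Z_d$. The cost is
\[
F=\lambda_4u_0^2+u_1^2+\tfrac12u_2^2+q_1\big(x_1^{(2)},x_1^{(3)}\big)+q_3\big(x_3^{(1)},x_3^{(2)},x_3^{(3)}\big)+\sum_{i=5}^d\lambda_iZ_i^2+\sigma^3\sum_{t=0}^3|x_t|^2 .
\]
All the $Q_t$, $R_t$ and $W_t$ are positive definite. Under $K=0$ the states have coefficients of order at most $1/\sigma$, so the matrix of $F$ tends to that of $X-\lambda_4Z_4^2$. Hence
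\begin{equation}\label{eq:zero}
J_\rho(0)\to\Phi(\lambda^-)\qquad\text{as }\sigma\to0 .
\end{equation}

\textbf{Step 3: A limiting objective.}
Parameterize $K_0$ by $p\in\RR^n$ through $u_0=-x_0^{(1)}+\sigma\langle p,x_0\rangle$. This is an affine bijection. Let $G_\sigma(p,K_1,K_2)$ be the objective in these coordinates, and write $K_2=(k_1,\dots,k_n)$. The matrix of $F$ is now a polynomial in $(\sigma,\tau,p,K_1,K_2)$. Thus $G_\sigma$ converges locally uniformly, as $\sigma\to0$, to
\[
G_0=\rho\big(X+u_1^2+2\eta u_2\ell+u_2^2\big).
\]
Here $u_1=K_1x_1$ and $u_2=K_2x_2$ are computed from
\[
x_1=\big(\langle p,x_0\rangle+\tau*,\ Z_1,\ Z_2,\dots\big),\qquad x_2=\big(x_1^{(1)}+Z_1,\ *,\ Z_2,\dots\big).
\]

We record three facts. First, $2\eta u_2\ell+u_2^2\ge-\eta^2\ell^2$, so subadditivity gives
\begin{equation}\label{eq:floor}
G_0\ge m_0-\eta^2\rho(\ell^2).
\end{equation}
Second, discard $u_1^2+u_2^2$, condition on $Z_1,\dots,Z_d$, and apply \eqref{eq:subgrad}. This gives
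\begin{equation}\label{eq:kone}
G_0\ge m_0+2\eta\chi k_1 .
\end{equation}
Third, at $\tau=0$, $p=0$, $K_1=0$ and $K_2=(k_1,0,\dots,0)$, differentiability gives $G_0=m_0+2\eta\chi k_1+o(k_1)$. This is less than $m_0$ for some $k_1$. By continuity, we can fix $\tau>0$ such that $\inf G_0<m_0$.

\textbf{Step 4: The trap.}
Choose $m$ with $\inf G_0<m<m_0$, and let $U=\{G_0<m\}$. We claim that $U$ is bounded. Since $\rho\ge\E$,
\[
G_0\ge\E X+\E u_1^2+\tfrac12\E u_2^2-2\eta^2\E\ell^2 .
\]
The coordinates of each limiting state are independent, so $\E u_1^2\ge\tau^2|K_1|^2$ and $\E u_2^2\ge|K_2|^2+k_1^2|p|^2$. Thus $K_1$, $K_2$ and $k_1p$ are bounded on $U$. By \eqref{eq:kone}, $|k_1|\ge(m_0-m)/(2\eta|\chi|)$ on $U$. Hence $p$ is bounded as well.

We have $G_0=m$ on $\partial U$ and $\min_{\overline U}G_0<m$. Uniform convergence on $\overline U$ shows that $U$ is a trap for all small $\sigma>0$. By \eqref{eq:eta}, \eqref{eq:zero} and \eqref{eq:floor}, its ratio exceeds $r$ for small $\sigma$.
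\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:trap}]
Take $\lambda=(\epsilon,2\epsilon,3\epsilon,1)$. Put $Y=Z_1^2+2Z_2^2+3Z_3^2$ and $X=Z_4^2+\epsilon Y$. Then $\Phi(\lambda)/\Phi(\lambda^-)\ge1/(6\epsilon\rho(Z^2))$, which tends to infinity as $\epsilon\to0$. It remains to verify the hypotheses of Lemma~\ref{lem:criterion} for small $\epsilon>0$.

The variable $X$ has a positive density on $(0,\infty)$. Hence $\Phi$ is differentiable at $\lambda$. This follows from the implicit function theorem for the expectile, and from Danskin's theorem for CVaR, whose minimizing $k$ is unique. Up to a common positive factor, which does not affect collinearity, the partial derivatives are
\[
f_i=\E\big[Z_i^2\,(a+b\,\mathbf 1\{X>y_\epsilon\})\big].
\]
For the expectile, $(a,b)=(1-\nu,2\nu-1)$ and $y_\epsilon=\xi_\nu(X)$. For CVaR, $(a,b)=(0,1)$ and $y_\epsilon$ is the $(1-\alpha)$-quantile of $X$. In both cases $a\ge0$, $b>0$ and $y_\epsilon\to y_0>0$.

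Let $s(y)=\Pr(Z^2>y)$ and $h(v)=a+b\,s(y_\epsilon-v)$, and write $h_j=h^{(j)}(0)$. Conditioning on $Z_1,Z_2,Z_3$ gives $f_i=\E[Z_i^2h(\epsilon Y)]$ for $i\le3$. The function $s$ is bounded, and smooth near $y_0$. Therefore $h(v)=h_0+h_1v+h_2v^2/2+O(v^3)$ for all $v\ge0$, uniformly in small $\epsilon$. Gaussian moments give
\[
\E[Z_i^2Y]=6+2i,\qquad\E[Z_i^2Y^2]=\E Y^2+24i+8i^2 .
\]
Expanding $1/f_i$ and taking the second difference in $i$, we obtain
\begin{equation}\label{eq:second}
\frac1{f_1}-\frac2{f_2}+\frac1{f_3}=\frac{8(h_1^2-h_0h_2)}{h_0^3}\,\epsilon^2+O(\epsilon^3).
\end{equation}
For $y>0$ we have $|s'(y)|=e^{-y/2}/\sqrt{2\pi y}$ and $s''(y)=|s'(y)|(1+y)/(2y)$. The standard lower bound on the Mills ratio reads $s(y)>2y|s'(y)|/(1+y)$. Hence $ss''>(s')^2$, and
\[
\lim_{\epsilon\to0}(h_0h_2-h_1^2)\ge b^2\big(s(y_0)s''(y_0)-s'(y_0)^2\big)>0 .
\]
So \eqref{eq:second} is nonzero for small $\epsilon$. Since $\lambda_1,\lambda_2,\lambda_3$ are equally spaced, the three points are not collinear.
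\end{proof}

\section{Proof of Proposition \ref{prop:evar}}\label{app:evar}
\begin{proof}
We have $F^K=g^\top H(K)g$, where $H(K)\succ0$ is a polynomial in $K$. The objective is smooth by Lemma~\ref{lem:tilt}. It is at least $\E F^K\ge\sum_t\tr(K_t^\top R_tK_tW_t)$. Its sublevel sets are therefore compact, and a stationary point exists.

Let $K$ be any stationary point, let $x_0,\dots,x_T$ be its states, and let $\PP_\theta$ be given by Lemma~\ref{lem:tilt}. Add an offset $v_t$ to each action, keeping the feedback $K$ and the noise $g$ fixed. The cost becomes
\begin{equation}\label{eq:expand}
F^K+\sum_t\langle G_t,v_t\rangle+q(v).
\end{equation}
Here $G_t$ is a linear function of $x_t,\dots,x_T$, because $v_t$ affects only the costs from time $t$ onward. The quadratic form $q$ is deterministic. It is positive definite, because the first nonzero offset changes an action and $R_t\succ0$.

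The derivative of $F^K$ with respect to $K_t$ is $G_tx_t^\top$. By Lemma~\ref{lem:tilt}, stationarity means that $\E_\theta[G_tx_t^\top]=0$ for all $t$. Under $\PP_\theta$, the states are jointly Gaussian and centered. They also form a Markov chain, since $d\PP_\theta/d\PP\propto e^{\theta F^K}$ is a product of functions of single states. Thus
\[
\E_\theta[G_t\mid g_0,\dots,g_t]=\E_\theta[G_t\mid x_0,\dots,x_t]=\E_\theta[G_t\mid x_t]=0 .
\]

The cost of any policy $\pi$ has the form \eqref{eq:expand}, with $v_t=u_t^\pi-K_tx_t^\pi$ a function of $g_0,\dots,g_t$ and the seed. If $\E_\theta F^\pi<\infty$, then $v$ is square integrable under $\PP_\theta$, and so
\begin{equation}\label{eq:saddle}
\E_\theta F^\pi=\E_\theta F^K+\E_\theta q(v)\ge\E_\theta F^K=\EVaR_L(F^K).
\end{equation}
The inequality is trivial if $\E_\theta F^\pi=\infty$. Moreover $\EVaR_L(F^\pi)\ge\E_\theta F^\pi$, by \eqref{eq:gibbs} if $L>0$ and by definition if $L=0$. Hence $K$ is optimal among all policies. Any other optimal gain has $v=0$ almost surely. It then equals $K$, since the states have nonsingular covariances.
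\end{proof}

For later use, let $V(L)$ be the optimal value of $\EVaR_L$, and let $\theta_L$ be the parameter of Lemma~\ref{lem:tilt} at $K_{[L]}$. The objective is continuous in $(K,L)$, is bounded below by the coercive function $\E F^K$, and has a unique minimizer. Hence $K_{[L]}$ and $\theta_L$ are continuous in $L\ge0$, with $\theta_0=0$. Also,
\[
V(L)=\inf_{K,\ \theta>0}\frac{\log\E e^{\theta F^K}+L}{\theta}.
\]
Thus $V$ is concave, $V(0)=J^*$, and
\begin{equation}\label{eq:tangent}
V(L)\le V(L')+(L-L')/\theta_{L'}\qquad(L\ge0,\ L'>0).
\end{equation}

\section{Proof of Theorem \ref{thm:dichotomy}}\label{app:dichotomy}
\begin{proof}
If the identity in (i) holds, Proposition~\ref{prop:evar} gives the rest of (i) and excludes (ii). Suppose now that (ii) fails.

For $d\ge4$, call $\lambda\in(0,\infty)^d$ \emph{regular} if its coordinates are distinct and $\Phi$ is differentiable there. Almost every point is regular, because $\Phi$ is convex. By \eqref{eq:slopes}, $\Phi(\lambda)\ge\Phi(\lambda^-)+\lambda_4$. Lemma~\ref{lem:criterion} and the symmetry of $\Phi$ therefore show that, at a regular point with gradient $f$, all the points $(\lambda_i,1/f_i)$ lie on one line.

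\textbf{Step 1: The line has intercept one.}
Fix a regular $\lambda\in\RR^d$ and an integer $m\ge1$. Choose regular points of $\RR^{d+m}$ that converge to $(\lambda,0)$. Their gradients have entries in $[1,\rho(Z^2)]$, so a subsequence converges to a subgradient $\bar f$ of $\Phi$ at $(\lambda,0)$. The first $d$ entries of $\bar f$ form a subgradient at $\lambda$, and hence equal $f$.

Each of the lines is determined by its first two points, so the lines converge to that of $\lambda$. The last $m$ entries of $\bar f$ therefore have a common value $c\ge1$, where $1/c$ is the intercept of the line of $\lambda$. In particular, $c$ does not depend on $m$.

A subgradient of a sublinear function satisfies $\langle\bar f,y\rangle\le\Phi(y)$ for every $y$. Take $y=(0,\mathbf 1)$, and apply Lemma~\ref{lem:radius} with $\theta=m^{-1/2}$ in the definition of EVaR. As $m\to\infty$,
\[
mc\le\rho(Z_1^2+\dots+Z_m^2)\le m+O(\sqrt m).
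\]
Thus $c=1$. Since $1\le f_i<\infty$, we conclude that
\begin{equation}\label{eq:mobius}
f_i=\frac1{1-2\theta\lambda_i}\qquad\text{for some }\theta\in\Big[0,\frac1{2\max_i\lambda_i}\Big).
\end{equation}

\textbf{Step 2: The relative entropy is constant.}
At a regular point, homogeneity gives
\[
\Phi(\lambda)=\sum_i\frac{\lambda_i}{1-2\theta\lambda_i}.
\]
As a function of $\theta$, the right side increases from $\sum_i\lambda_i$ to $\infty$ with a positive derivative. Since $\Phi$ is Lipschitz and $\Phi(\lambda)\ge\sum_i\lambda_i$, this equation defines a locally Lipschitz function $\theta(\lambda)$ on all of $(0,\infty)^d$. Define $f(\lambda)$ by \eqref{eq:mobius}. By continuity, it is a subgradient at every $\lambda$. In particular,
\[
\langle f(\lambda')-f(\lambda),\lambda\rangle\le0\qquad\text{for all }\lambda,\lambda'\in(0,\infty)^d .
\]

Let $I(f)=\frac12\sum_i(f_i-1-\log f_i)$, which is the relative entropy of $\mathcal N(0,\operatorname{diag}f)$ with respect to the standard Gaussian law. Then $\nabla I(f(\lambda))=\theta(\lambda)\lambda$, and the Hessian of $I$ has norm at most $1/2$ on $[1,\infty)^d$. Taylor's theorem yields
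\[
I(f(\lambda'))-I(f(\lambda))\le\tfrac14|f(\lambda')-f(\lambda)|^2 .
\]
The same holds with $\lambda$ and $\lambda'$ exchanged. Since $f$ is locally Lipschitz, $I\circ f$ has derivative zero everywhere. It therefore equals a constant $L$.

Lemma~\ref{lem:tilt} now gives $\Phi(\lambda)=\EVaR_L(\sum_i\lambda_iZ_i^2)$ on $(0,\infty)^d$, and by continuity on its closure. Finally, $L$ does not depend on $d$, because it is determined by $\EVaR_L(Z^2)=\rho(Z^2)$.
\end{proof}

\section{Proof of Theorem \ref{thm:constant}}\label{app:constant}
We first put the system in matrix form. Stack the vectors $Q_t^{1/2}x_t$ and $R_t^{1/2}u_t$ into one vector $z$. Then, for fixed matrices $\cA=(\cA_0,\dots,\cA_T)$ and $\cB_t$,
\[
F=|z|^2,\qquad z=\cA g+\sum_{t<T}\cB_tu_t .
\]
Let $\cV_t=\sum_{s\ge t}\operatorname{range}\cB_s$, with $\cV_T=\{0\}$. Let $\Pi_t$ be the orthogonal projector onto $\cV_t^\perp$. Let $\cD$ be the space of matrices $(\Delta_0,\dots,\Delta_T)$ with $\operatorname{range}\Delta_t\subseteq\cV_t$ for all $t$. The policies that are linear in the history produce exactly the outputs $z=Mg$ with $M\in\cA+\cD$. If $C$ is lower triangular, then $\cD C\subseteq\cD$, with equality when $C$ is invertible.

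The orthogonal projection onto $\cD^\perp$, in the Frobenius inner product, is
\[
\cP(X)=(\Pi_0X_0,\dots,\Pi_TX_T).
\]
Use the ranges of $\Pi_s-\Pi_{s-1}$, with $\Pi_{-1}=0$, as row blocks. Then $\cD$ consists of the strictly lower block triangular matrices, and $\cP$ retains the blocks $(s,t)$ with $s\le t$.

Arveson's formula \cite{arveson} states that the operator norm distance of a block matrix from the strictly lower block triangular matrices is the maximum, over $t$, of the norm of its submatrix with row indices at most $t$ and column indices at least $t$. Rectangular blocks are covered by padding with zeros. In our notation,
\[
\gamma=\min_{M\in\cA+\cD}\|M\|=\max_t\|\Pi_t(\cA_t,\dots,\cA_T)\| .
\]
Fix a minimizer $M_\infty$ and a maximizing index $t_*$. A leading pair of singular vectors gives a unit vector $e\in\cV_{t_*}^\perp$ and a unit vector $a=(a_0,\dots,a_T)$ such that
\begin{equation}\label{eq:pair}
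a_t=0\ \ (t<t_*),\qquad\cA_t^\top e=\gamma a_t\ \ (t\ge t_*),\qquad\Pi_{t_*}\cA a=\gamma e .
\end{equation}

\begin{lemma}\label{lem:cholesky}
Let $z=Mg$ be the output of $K_{[L]}$. Write $\Sigma=(I-2\theta_LM^\top M)^{-1}=CC^\top$, with $C$ lower triangular with positive diagonal, and let $Y=MC$. Then
\[
Y=\cP(\cA C)=\cP(M_\infty C),\qquad C^\top C=I+2\theta_LY^\top Y,
\]
and
\[
V(L)=\|Y\|_\Fr^2\le\big(\sqrt{J^*}+\gamma\sqrt{2L}\big)^2 .
\]
\end{lemma}
\begin{proof}
By \eqref{eq:saddle}, $M$ minimizes $\|M'C\|_\Fr^2$ over $M'\in\cA+\cD$, and the minimum is $V(L)$. Since $(\cA+\cD)C=\cA C+\cD=M_\infty C+\cD$, the formulas for $Y$ and $V(L)$ follow. The case $L=0$ gives $J^*=\|\cP(M_\infty)\|_\Fr^2$. The formula for $C^\top C$ is a restatement of $C^\top\Sigma^{-1}C=I$.

Let $N$ be the dimension of $g$. As in Talagrand's transportation inequality \cite{talagrand}, the bound $\log y\le y-1$ gives
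\[
\|C-I\|_\Fr^2=\tr\Sigma-2\sum_iC_{ii}+N\le\tr\Sigma-N-2\sum_i\log C_{ii}=2L .
\]
Hence $\|Y\|_\Fr\le\|\cP(M_\infty)\|_\Fr+\|M_\infty(C-I)\|_\Fr\le\sqrt{J^*}+\gamma\sqrt{2L}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:constant}]
Consider any policy. The actions at times $t\ge t_*$ do not contribute to $\langle e,z\rangle$. By \eqref{eq:pair},
\[
\langle e,z\rangle=\gamma\langle a,g\rangle+\omega,
\]
where $\omega$ depends only on the seed and on $g_0,\dots,g_{t_*-1}$. The variable $\langle a,g\rangle$ is standard normal and independent of $\omega$. Shifting a centered normal variable makes its absolute value stochastically larger. So $F\ge\langle e,z\rangle^2$ stochastically dominates $\gamma^2Z^2$, and $\rho^*\ge\gamma^2\rho(Z^2)$. Together with $\rho\ge\E$ and Lemma~\ref{lem:radius}, this gives
\[
J^*\le\rho^*,\qquad2L_\rho\gamma^2\le\tfrac54\rho^* .
\]
By Lemmas~\ref{lem:radius} and~\ref{lem:cholesky},
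\[
J_\rho(K_{[L_\rho]})\le V(L_\rho)\le\big(1+\sqrt{5/4}\big)^2\rho^*\le\tfrac92\rho^* .
\]

For the second bound, Lemma~\ref{lem:cholesky} gives $V(L^\circ)\le4J^*$. For $X\ge0$, the definition of EVaR gives $\EVaR_{L_\rho}(X)\le\max\{1,L_\rho/L^\circ\}\EVaR_{L^\circ}(X)$. Therefore
\[
J_\rho(K_{[L^\circ]})\le\max\{4J^*,\ 8L_\rho\gamma^2\}\le5\rho^* .\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:premium}}\label{app:premium}
We keep the notation of Appendix~\ref{app:constant}. The law in \eqref{eq:saddle} makes every policy expensive, but its log-density is controlled only on average. Expectiles and CVaR require a pointwise bound. We first show that the log-density concentrates when $2\theta\gamma^2$ stays away from one. We then spend any remaining relative entropy on a shift of random sign in the direction $a$.

The first lemma combines the classical dyadic bound for triangular truncation \cite{kwapien} with a stopping argument.

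\begin{lemma}\label{lem:truncation}
If $r>0$, $\|X'\|\le r$ and $X=\cP(X')$, then $\|X\|\le r\big(3+\log_2(1+\|X\|_4^4/r^4)\big)$.
\end{lemma}
\begin{proof}
For an interval $I$ of block indices, let $X_I$ be the corresponding principal submatrix of $X$. Partition $\{0,\dots,T\}$ from left to right into intervals $I_1,\dots,I_m$, ending each interval as soon as $\|X_I\|>r$. Only the last interval can fail to satisfy this inequality.

Each $X_{I_j}$ has norm at most $2r$. Indeed, deleting its last index leaves a matrix of norm at most $r$, and its remaining nonzero blocks lie in the last block column, which is a submatrix of $X'$.

The block diagonal matrix $\bigoplus_jX_{I_j}$ is an average of matrices obtained from $X$ by changing the signs of rows and columns. Hence
\[
(m-1)r^4\le\sum_j\|X_{I_j}\|_4^4\le\|X\|_4^4 .
\]
Now bisect the list of intervals recursively. This writes $X-\bigoplus_jX_{I_j}$ as a sum of $\lceil\log_2m\rceil$ matrices. Each consists of rectangular submatrices of $X'$ on disjoint sets of rows and columns, and so has norm at most $r$. The claim follows.
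\end{proof}

The next proof is an iteration over scales, in the spirit of Gehring's higher integrability argument \cite{gehring}.

\begin{lemma}\label{lem:flat}
Fix $\delta,\eta\in(0,1)$. For all sufficiently large $L$, depending only on $\delta$ and $\eta$, the following holds in every system. If $0<L'\le L$ and $2\theta_{L'}\gamma^2\le1-\delta$, then the matrix $\Sigma$ of Lemma~\ref{lem:cholesky} at radius $L'$ satisfies
\[
\|\Sigma\|\le\eta L,\qquad\|\Sigma-I\|_\Fr^2\le4\eta L^2 .
\]
\end{lemma}
\begin{proof}
Assume $L\ge1$ and write $\theta=\theta_{L'}$. The matrices $\Sigma$ and $C^\top C$ have the same eigenvalues $y_i\ge1$, and $\sum_i(y_i-1-\log y_i)=2L'$. Since $y-1-\log y\ge(y-1)^2/(2y)$ for $y\ge1$,
\begin{equation}\label{eq:frob}
\|\Sigma-I\|_\Fr^2\le4L\|\Sigma\| .
\end{equation}
So it suffices to bound $\|\Sigma\|$.

For $r\ge2$, let $P_r$ be the spectral projector of $C^\top C$ for the eigenvalues greater than $r^2$. Put $w(r)=\|CP_r\|_\Fr$. Since $y-1-\log y\ge2y/5$ for $y\ge4$, we have $w(r)^2\le w(2)^2\le5L$. In particular, $\|\Sigma\|\le5L$.

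Put $\hat M=\sqrt{2\theta}M_\infty$ and $\hat Y=\sqrt{2\theta}\,Y$. By the hypothesis, Lemma~\ref{lem:cholesky} and \eqref{eq:frob},
\[
\|\hat M\|\le1-\delta/2,\qquad\hat Y=\cP(\hat MC),\qquad\hat Y^\top\hat Y=C^\top C-I,\qquad\|\hat Y\|_4^4\le20L^2 .
\]
Decompose
\[
\hat Y=\cP(\hat MCP_r)+X,\qquad X=\cP\big(\hat MC(I-P_r)\big).
\]
The first term has Frobenius norm at most $(1-\delta/2)w(r)$. Hence $\|X\|_4\le\|\hat Y\|_4+w(r)\le5\sqrt L$. Also $\|\hat MC(I-P_r)\|\le r$. Lemma~\ref{lem:truncation} now gives
\[
\|X\|\le\kappa r,\qquad\kappa=3+\log_2(1+625L^2).
\]

Let $b=4(\kappa+1)/\delta$. The rank of $P_{br}$ is at most $w(br)^2/(br)^2$. Multiplying the decomposition by $P_{br}$, we get
\[
\Big(1-\frac1{br}\Big)w(br)\le\|\hat YP_{br}\|_\Fr\le\Big(1-\frac\delta2\Big)w(r)+\frac\kappa b\,w(br).
\]
The first inequality uses $\hat Y^\top\hat Y=C^\top C-I$. It follows that $(1-\delta/4)w(br)\le(1-\delta/2)w(r)$, and hence $w(br)\le(1-\delta/4)w(r)$.

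Choose an integer $k$, depending only on $\delta$ and $\eta$, with $5(1-\delta/4)^{2k}\le\eta$. Then
\[
\|\Sigma\|\le\max\big\{4b^{2k},\ w(2b^k)^2\big\}\le\max\{4b^{2k},\ \eta L\}.
\]
Since $b$ grows only logarithmically in $L$, the right side equals $\eta L$ for large $L$.
\end{proof}

\begin{lemma}\label{lem:adversary}
Fix $\delta\in(0,1/3)$. For all sufficiently large $L$, depending only on $\delta$, every system admits a law $\QQ$ of the noise with $d\QQ/d\PP\le2e^{(1+\delta)L}$, such that
\[
\E_\QQ F^\pi-J^*\ge(1-3\delta)\,(V(L)-J^*)\qquad\text{for every policy }\pi .
\]
\end{lemma}
\begin{proof}
\textbf{Step 1: Dividing the relative entropy.}
If $2\theta_L\gamma^2\le1-\delta$, let $L'=L$. Otherwise, by continuity, choose $L'\in(0,L)$ with $2\theta_{L'}\gamma^2=1-\delta$. Let $\theta,\Sigma,C,Y$ correspond to the radius $L'$, and put
\[
s=\sqrt{2(L-L')},\qquad\Gamma=V(L')+s^2\gamma^2-J^* .
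\]
In both cases $s^2\gamma^2=(1-\delta)(L-L')/\theta$. Applying \eqref{eq:tangent} at $L$ and at $0$ gives, respectively,
\begin{equation}\label{eq:Gamma}
\Gamma\ge(1-\delta)(V(L)-J^*),\qquad\Gamma\ge(1-\delta)L/\theta .
\end{equation}
Take $L$ large enough for Lemma~\ref{lem:flat} with $\eta=\delta^2/32$.

\textbf{Step 2: Construction of the law.}
Let $\zeta=(\zeta_0,\dots,\zeta_T)$ be standard Gaussian, let $\varepsilon$ be an independent uniform sign, and set
\[
g=C\zeta+s\varepsilon a .
\]
Given $\varepsilon$, the log-density of the law of $g$ with respect to $\PP$, evaluated at $g$, is
\[
\tfrac12|g|^2-\tfrac12|\zeta|^2-\log\det C=L+\Xi+s\varepsilon\langle a,C\zeta\rangle,
\qquad\Xi=\theta\big(|Y\zeta|^2-V(L')\big).
\]
Here we used Lemma~\ref{lem:cholesky} and $L'+s^2/2=L$. By Lemma~\ref{lem:flat},
\[
\E\Xi^2=\tfrac12\|\Sigma-I\|_\Fr^2\le2\eta L^2,\qquad\E\,s^2\langle a,C\zeta\rangle^2\le2L\|\Sigma\|\le2\eta L^2 .
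\]
By Markov's inequality, the event
\[
\mathcal E=\big\{|\Xi|+s|\langle a,C\zeta\rangle|\le\delta L\big\}
\]
has probability at least $1/2$. Condition on $\mathcal E$, and let $\QQ$ be the resulting law of $g$. Its density is at most $2e^{(1+\delta)L}$. We also write $\E_\QQ$ for expectations under the conditioned joint law. The event $\mathcal E$ depends only on $\zeta$, so $\varepsilon$ remains uniform and independent of $\zeta$.

\textbf{Step 3: Conditioning makes the noise only slightly predictable.}
Let $\mu_t=\E_\QQ[\zeta_t\mid\zeta_0,\dots,\zeta_{t-1}]$ and $\mu=(\mu_0,\dots,\mu_T)$. The conditioned law of $\zeta$ has relative entropy at most $\log2$ with respect to the standard Gaussian law. Any law with mean $m$ has relative entropy at least $|m|^2/2$ with respect to a standard Gaussian law. The chain rule for relative entropy therefore gives $\E_\QQ|\mu|^2\le2\log2$. Since $2\theta\|Y\|^2\le\|\Sigma\|$,
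\begin{equation}\label{eq:drift}
\E_\QQ|Y\mu|^2\le\|\Sigma\|/\theta\le\delta L/\theta .
\end{equation}

\textbf{Step 4: A lower bound for every policy.}
We may assume that $\E_\QQ F^\pi<\infty$, so that the actions are square integrable. Let $\cG_t$ be generated by the seed, by $\zeta_0,\dots,\zeta_t$, and also by $\varepsilon$ if $t\ge t_*$. The action $u_t$ is $\cG_t$-measurable, because $C$ is lower triangular and $a$ vanishes before $t_*$. Define
\[
\bar z=Y\zeta+s\varepsilon\gamma e,\qquad\psi=\bar z-Y\mu .
\]

We have $\cA C-Y\in\cD$ by Lemma~\ref{lem:cholesky}, and $\cA a-\gamma e\in\cV_{t_*}$ by \eqref{eq:pair}. Hence $z-\bar z=\sum_jv_j$, where each $v_j$ is $\cG_j$-measurable and takes values in $\cV_j$. On the other hand, $\psi=\sum_t\psi_t$, where
\[
\psi_t=Y_t(\zeta_t-\mu_t)+\mathbf 1\{t=t_*\}\,s\varepsilon\gamma e
\]
takes values in $\cV_t^\perp$ and has conditional mean zero given $\cG_{t-1}$.

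If $j\ge t$, then $\cV_j\subseteq\cV_t$ and $\langle v_j,\psi_t\rangle=0$. If $j<t$, then $\langle v_j,\psi_t\rangle$ has mean zero. Thus $\E_\QQ\langle z,\psi\rangle=\E_\QQ\langle\bar z,\psi\rangle$. Using $|z|^2\ge2\langle z,\psi\rangle-|\psi|^2$, we obtain
\[
\E_\QQ F^\pi\ge\E_\QQ|\bar z|^2-\E_\QQ|\bar z-\psi|^2=\E_\QQ|Y\zeta|^2+s^2\gamma^2-\E_\QQ|Y\mu|^2 .
\]
On $\mathcal E$ we have $|Y\zeta|^2\ge V(L')-\delta L/\theta$. With \eqref{eq:drift} and \eqref{eq:Gamma}, this gives
\[
\E_\QQ F^\pi-J^*\ge\Gamma-\frac{2\delta L}\theta\ge\frac{1-3\delta}{1-\delta}\,\Gamma\ge(1-3\delta)(V(L)-J^*).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:premium}]
Fix $\delta\in(0,1/3)$ and let $L_1=L/(1+2\delta)$. Take $L$ so large that Lemma~\ref{lem:adversary} applies at $L_1$ and $2e^{(1+\delta)L_1}\le\delta(e^L-1)$. This requirement depends only on $\delta$. For the law $\QQ$ given by that lemma, the density
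\[
D=\delta+(1-\delta)\frac{d\QQ}{d\PP}
\]
takes values in $[\delta,\delta e^L]$. By \eqref{eq:expdual} and the dual formula for CVaR, $\rho(F^\pi)\ge\E[DF^\pi]$ for both choices of $\rho$ and for every policy. Using $\E F^\pi\ge J^*$ and the concavity of $V$, we get
\[
\rho^*-J^*\ge(1-\delta)(1-3\delta)\big(V(L_1)-J^*\big)\ge\frac{(1-\delta)(1-3\delta)}{1+2\delta}\big(V(L)-J^*\big).
\]
In both cases $\rho\le\CVaR_{e^{-L}}\le\EVaR_L$ on nonnegative costs, by Example~\ref{ex:expectile} and Lemma~\ref{lem:radius}. Hence $J_\rho(K_{[L]})\le V(L)$. The theorem follows on choosing $\delta$ small enough in terms of $\epsilon$.
\end{proof}

\end{document}
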